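# Maximum Smoothed Likelihood for Mixtures with a Rare Component: A Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the weight of a mixture component can be if the global maximizer of the smoothed likelihood of Levine, Hunter and Chauveau is to recover it. We consider two components and $r$ conditionally independent coordinates, with fixed, distinct, positive Lipschitz marginals on $[0,1]$, fitted with a Gaussian kernel and a common bandwidth. The threshold has exact order $n^{-1/2}$ for $r=3$, $(\log n/n)^{1/2}$ for $r=4$, and $n^{-2/5}$ for $r\ge5$. For weights of larger order, a suitable bandwidth gives consistent estimates. For $r\ge4$ and weights between $n^{-1/2}$ and a small multiple of the threshold, with probability tending to one, every global maximizer at every bandwidth stays away from the truth. Fitting three coordinates at a time attains the information limit $n^{-1/2}$ in every dimension. Thus adding informative coordinates can make the estimator polynomially worse.

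**Keywords:** curse of dimensionality, nonparametric mixtures, smoothed likelihood, spurious maximizers

## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent observations from the density

$$g(\mathbf x)=\lambda\prod_{k=1}^r p_k(x_k)+(1-\lambda)\prod_{k=1}^r q_k(x_k).\tag{1}$$

Throughout the article, $r\ge3$ is fixed. The marginals $p_k\neq q_k$ are fixed densities on $[0,1]$, Lipschitz and strictly positive there. The first component is rare, meaning that $\lambda=\lambda_n\to0$. All these parameters are unknown, and they are identifiable (Hall and Zhou, 2003; Allman et al., 2009).

Levine et al. (2010) estimate them by minimizing

$$\ell_n(\boldsymbol\theta)=-\sum_{i=1}^n\log\Big[\mu\prod_k\mathcal Nf_{1k}(x_{ik})+(1-\mu)\prod_k\mathcal Nf_{2k}(x_{ik})\Big]\tag{2}$$

over $\boldsymbol\theta=(\mu,f_{jk})$, where the $f_{jk}$ are arbitrary densities. Here $\mathcal Sf=K_h*f$, and $\mathcal Nf=\exp(\mathcal S\log f)$ is the nonlinear smoother used by Eggermont and LaRiccia (1995). We take $K_h$ to be the $N(0,h^2)$ density, integrate over the real line, and label the components so that $\mu\le1/2$. The error of a fit is

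$$\operatorname{err}(\boldsymbol\theta)=|\mu/\lambda-1|+\sum_k\big(\|f_{1k}-p_k\|_1+\|f_{2k}-q_k\|_1\big).$$

Levine et al. (2010) modified the algorithm of Benaglia et al. (2009) so that it decreases (2), and they left the asymptotic behavior of the minimizer open. Zhu and Hunter (2016) sharpened the descent property and proved that a minimizer exists. Yu et al. (2019) obtained rates in a related model with known proportions. The closest work is that of Du Roy de Chaumaray et al. (2025), who give consistency and upper bounds on the error for a fixed mixture. They restrict the fit to densities whose logarithms have bounded second derivatives. Their consistency condition, $h\to0$ and $nh\to\infty$, does not involve the dimension.

Rare components have been studied with other methods. Arias-Castro et al. (2018) treat the detection of a rare dependent subpopulation. Abraham et al. (2023) find minimax rates for two-state hidden Markov models close to non-identifiability. Neither paper concerns (2), and we know of no published lower bound for its minimizer in this regime.

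Because only univariate densities are estimated, one might expect the dimension to be harmless. We show that it is not. The smallest weight that a global minimizer of (2) can recover has order

$$\tau_n=\begin{cases}n^{-1/2},&r=3,\\ (\log n/n)^{1/2},&r=4,\\ n^{-2/5},&r\ge5.\end{cases}\tag{3}$$

Theorem 1 gives the lower bound for $r\ge4$ and $\lambda\ge n^{-1/2}$. It holds for all $h$ simultaneously, so it covers every rule for selecting a common bandwidth, even one that knows the truth. Theorem 2 gives the matching upper bounds. When $\lambda=O(n^{-1/2})$, no method can estimate the weight with vanishing relative error.

The following heuristic explains (3). Fitting the rare component gains about $\lambda^2$ per observation, while nonlinear smoothing charges about $\lambda h^2$. Hence $h^2$ must be smaller than $\lambda$. But when $nh^r\lesssim1$, one can assemble a spurious component from the crowded cells of a thin slab, and it gains about $1/(nh)$. For $r\ge5$ the true component therefore needs both $\lambda\gg h^2$ and $\lambda^2\gg1/(nh)$. For $r=3$ there is room to avoid the spurious component, and $r=4$ is critical.

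Spurious maximizers are familiar from normal mixtures (Day, 1969). The one used here has of order $1/h$ points, and it occurs although (2) is bounded below. Most of our work goes into showing that no fit near the truth can collect a comparable gain from noise.

## 2 The gain over independence

Let $P_n$ be the empirical distribution and $G$ the distribution with density $g$. Let $g_k$ be the marginal densities and $Q$ their product distribution. We write $GF=\int F\,dG$, and a univariate function with index $k$ acts on coordinate $k$. Put $R^*=g/\prod_kg_k$, so that $\|R^*-1\|_\infty\lesssim\lambda$.

Constants $c,C$, and those implied by $\lesssim$, depend only on $r$ and the marginals $p_k,q_k$. Statements are for large $n$, and $o(1)$ terms are uniform over the fits considered. The letters $Z,Z_k$ denote independent standard normal variables.

With $\hat g_k=n^{-1}\sum_iK_h(\cdot-x_{ik})$, define the *gain*

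$$\Delta(\boldsymbol\theta)=-n^{-1}\ell_n(\boldsymbol\theta)-\sum_kP_n\log\mathcal N\hat g_k,\qquad \Delta_h=\sup_{\boldsymbol\theta}\Delta(\boldsymbol\theta)\ge0.$$

For $\mathbf w\in[0,1]^n$ with mean $\mu\in(0,1)$, let $\boldsymbol\theta(\mathbf w)$ be the output of the M-step. It has weight $\mu$ and densities

$$f_{1k}=\frac1{n\mu}\sum_iw_iK_h(\cdot-x_{ik}),\qquad f_{2k}=\frac1{n(1-\mu)}\sum_i(1-w_i)K_h(\cdot-x_{ik}).$$

Let $\mathbf X\sim P_n$, and let $J$ be a binary label with $P(J=1\mid\mathbf X=\mathbf x_i)=w_i$. In terms of mutual information, set

$$\Gamma_h(\mathbf w)=\sum_kI(J;X_k+hZ_k)-I(J;\mathbf X).$$

This is a smoothed version of the criterion of Ver Steeg and Galstyan (2014). The next lemma is the variational view of EM (Neal and Hinton, 1998); its fixed-point assertion is also in Zhu and Hunter (2016).

**Lemma 1.** *The supremum $\Delta_h$ is attained, equals $\max_{\mathbf w}\Gamma_h(\mathbf w)$, and is nonincreasing in $h$. If a minimizer of (2) has weight $\mu>0$, then it is of the form $\boldsymbol\theta(\mathbf w)$ and $\Delta_h\le r\mu\log(e/\mu)$.*

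**Proof:** Apply

$$\log(A+B)=\max_{0\le w\le1}\Big\{w\log\frac Aw+(1-w)\log\frac B{1-w}\Big\}$$

to each observation. For fixed $\mathbf w$ with mean in $(0,1)$, Gibbs' inequality shows that the resulting expression is uniquely maximized at $\boldsymbol\theta(\mathbf w)$, with value $\Gamma_h(\mathbf w)$. For $\mathbf w\equiv0$ or $1$ the maximum is zero and requires a zero weight. Finally, $\Gamma_h$ is continuous in $\mathbf w$, is nonincreasing in $h$ by data processing, and is at most $r$ times the entropy of $J$. □

We need a bound on the empirical process for product functions. Define

$$\varepsilon=(\log n/n)^{1/2},\qquad \kappa=\varepsilon^4/h^2,\qquad \nu F=P_n(F/R^*)-QF.$$

Let $\omega=\omega_n\to\infty$ be a sequence to be chosen later, and let $\operatorname{TV}$ denote total variation on $[0,1]$. The following lemma is proved in the Appendix.

**Lemma 2.** *With probability tending to one, the following holds for all nonempty $I\subset\{1,\dots,r\}$ and all Lipschitz functions $\gamma_k$ that each have a zero in $[0,1]$. With $T_k=\operatorname{TV}(\gamma_k)$ and products over $k\in I$,*

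$$\Big|\nu\prod\gamma_k\Big|\lesssim\min\Big\{\frac{\omega}{\sqrt n}\prod\|\gamma_k\|_1^{1/3}T_k^{2/3},\ \ \varepsilon\prod\|\gamma_k\|_1^{1/2}T_k^{1/2}\Big\}+\varepsilon^2\prod T_k.$$

*The same holds with $P_n-G$ in place of $\nu$.*

Note that $\|\gamma_k\|_1\le T_k$. Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal intervals, and let $\mathcal E_n$ be the event that:

- the conclusion of Lemma 2 holds;
- in each coordinate, the $P_n$-mass of each interval is within a factor $1\pm n^{-1/9}$ of its $G$-mass;
- $|\nu1|\le\omega\lambda/\sqrt n$ and $P_n\log R^*\le C\lambda^2+\omega\lambda/\sqrt n$.

Bernstein's and Chebyshev's inequalities give $P(\mathcal E_n)\to1$. On $\mathcal E_n$, for $n^{-2/3}\le h\le1$, we have three further facts.

**(F1)** We have $\hat g_k\lesssim1$ everywhere, $\hat g_k\gtrsim1$ on $[0,1]$, and $\|\hat g_k-q_k\|_1\lesssim h+o(1)$. The mass of $\hat g_k$ outside $[0,1]$ is at least $c\min(h,1)$, and this last bound also holds for $h>1$. These statements follow by summing over the intervals.

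**(F2)** We have $(\log\hat g_k)''\le C/h^2$ on $\mathbb R$. Indeed, this derivative at $y$ equals $h^{-4}\operatorname{Var}(X_k\mid X_k+hZ=y)-h^{-2}$. For $y\in[0,1]$, summing over the intervals bounds the conditional mean of $(X_k-y)^2$ by $Ch^2$. For $y>1$, the conditional law is an increasing exponential tilt of the law at $y=1$, which only decreases the mean of $(1-X_k)^2$. The case $y<0$ is symmetric.

**(F3)** If $0\le u\le1$ and $x,x'$ lie in the same interval, then $\mathcal Su(x')\le(1+o(1))\mathcal Su(x)+n^{-3}$. To see this, compare the two kernels on $|y-x|\le h\log n$ and bound the remaining Gaussian tail.

## 3 A spurious component

We now construct fits whose gain comes entirely from noise. Put $h_*=n^{-1/r}$ if $r\ge5$, and $h_*=(c_0\log n/n)^{1/4}$ if $r=4$. The small constant $c_0$ is fixed in the next proof.

**Lemma 3.** *Let $r\ge4$. With probability tending to one,*

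$$\Delta_h\ge\frac c{nh}\qquad\text{for all }n^{-2/3}\le h\le n^{-1/r}.$$

*If $r=4$, then also $\Delta_h\ge n^{-1/40}/(nh)$ for all $n^{-1/4}\le h\le h_*$.*

**Proof:** By monotonicity it suffices to treat dyadic $h\in[n^{-2/3},2h_*]$. Put $v=\max(1,nh^r)$, and define $\rho\in[h,1]$ by $nh\rho^{r-1}=v$. Consider the cells

$$[(j-1)h,jh)\times[0,\rho]^{r-1},\qquad 1\le j\le1/h.$$

Each has probability of order $v/n$. Call a cell *crowded* if it contains at least $Mv$ observations, where $M\ge1$ is a constant.

The bound $P\{\operatorname{Bin}(n,\pi)=l\}\ge(n\pi/l)^l(1-\pi)^n$ shows that each cell is crowded with probability at least $e^{-C_Mv}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the variance of the number $n_c$ of crowded cells is at most its mean. Hence $n_c\ge e^{-C_Mv}/(4h)$, except with probability $8he^{C_Mv}$.

Let $\mathbf w$ indicate the observations in crowded cells. Its mean satisfies

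$$\mu\ge n_cMv/n=Mn_ch\rho^{r-1}.$$

The density $f_{11}$ is a mixture of $n_c$ densities with variances at most $2h^2$, so its entropy is at most $\log(Cn_ch)$. For $k\ge2$, the entropy of $f_{1k}$ is at most $\log(C\rho)$. Since $\hat g_k\lesssim1$ on $\mathcal E_n$,

$$\Gamma_h(\mathbf w)\ge\mu\sum_k\int f_{1k}\log\frac{f_{1k}}{\hat g_k}-\mu\log\frac e\mu\ge\mu\log\frac{\mu}{Cn_ch\rho^{r-1}}\ge\mu\log\frac MC.$$

Here $C$ does not depend on $M$. Taking $M=eC$ gives $\Delta_h\ge\mu\ge e^{-C_Mv}/(4nh)$.

For $h\le2n^{-1/r}$ we have $v\le2^r$. For $r=4$ we have $v\le16c_0\log n$, and we choose $c_0$ so that $16C_Mc_0\le1/50$. In both cases the exceptional probabilities sum to $o(1)$. □

## 4 The penalty imposed by smoothing

Call $\boldsymbol\theta(\mathbf w)$ *admissible* if the sample lies in $\mathcal E_n$, $n^{-2/3}\le h\le1$, and $n^{-2}\le\mu\le1/2$. For such a fit, define

$$u_k=\frac{\mu f_{1k}}{\hat g_k},\qquad a_k=\mathcal Nu_k,\qquad b_k=\mathcal N(1-u_k),\qquad \alpha_k=\frac{a_k}\mu,\qquad\beta_k=\frac{b_k}{1-\mu}.$$

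Since $\mathcal N$ is multiplicative,

$$\Delta(\boldsymbol\theta)=P_n\log R,\qquad R=\mu\prod_k\alpha_k+(1-\mu)\prod_k\beta_k.$$

Jensen's inequality gives $a_k\le\mathcal Su_k\le1-b_k$. We measure the loss in this inequality by

$$d_k=1-a_k-b_k,\qquad D=\sum_kGd_k,\qquad V=h^{-1}\min\big\{1,\sqrt{D/\mu}\big\}.$$

Also $P_n\mathcal Su_k=\int\hat g_ku_k=\mu$, so (F3) yields

$$e_k:=G\mathcal Su_k-\mu=o(\mu),\qquad G\alpha_k\le1+o(1).\tag{4}$$

The next lemma shows that $D$ dominates a roughness penalty of the type introduced by Good and Gaskins (1971).

**Lemma 4.** *Every admissible fit satisfies*

$$h|(\sqrt{a_k})'|\lesssim(\mathcal Su_k-a_k)^{1/2},\qquad h|(\sqrt{b_k})'|\lesssim(1-b_k)^{1/4}d_k^{1/2}.\tag{5}$$

*Consequently, with norms taken on $[0,1]$,*

$$\|(\sqrt{\alpha_k})'\|_2+\operatorname{TV}(\alpha_k)\lesssim V,\qquad \operatorname{TV}(\beta_k)+\operatorname{TV}(d_k)\lesssim\sqrt D/h\lesssim V.\tag{6}$$

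**Proof:** Drop $k$, fix $x$, and let $v$ be $u$ or $1-u$. Put

$$\xi(z)=\log v(x+hz)-\log\mathcal Nv(x).$$

Every mixture $f$ of translates of $K_h$ has $(\log f)''\ge-h^{-2}$, so (F2) gives $\xi''\ge-C$. Writing $\xi=\xi(Z)$, we have

$$E\xi=0,\qquad h(\log\mathcal Nv)'=EZ\xi,\qquad t:=\frac{\mathcal Sv}{\mathcal Nv}-1=E(e^\xi-1-\xi).$$

Thus $E\xi_+^2\le2t$ and $E|\xi|\lesssim\sqrt t$. The convex function $\xi(z)+Cz^2/2$ has $L_1[-2,2]$ norm at most $C(1+\sqrt t)$, which bounds its value and slope at zero. Its tangent line there gives

$$\xi_-(z)\lesssim(1+\sqrt t)(1+z^2).\tag{7}$$

If $t\ge1$, these bounds imply $|EZ\xi|\lesssim\sqrt t$. If $t<1$, then (7) and the inequality $e^\xi-1-\xi\ge\xi^2/(2+\xi_-)$ give $E[\xi^2/(1+Z^2)]\lesssim t$. Cauchy–Schwarz then gives the same conclusion. Therefore

$$h^2\big((\sqrt{\mathcal Nv})'\big)^2\lesssim\mathcal Sv-\mathcal Nv.$$

This proves the first part of (5), and the second part when $b\le3/4$.

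Suppose $b>3/4$, and write $U=u(x+hZ)$. Then $a\le EU\le1-b<1/4$, and (7) gives $|\log(1-U)|\lesssim1+Z^2$. Because $E\sqrt U\ge\sqrt a$,

$$E(\sqrt U-\sqrt a)^2\le EU-a\le d.\tag{8}$$

In particular, $P(U>1/2)\lesssim d$. Now write $h(\log b)'=E[Z\log\{(1-U)/(1-a)\}]$. By Hölder's inequality, the event $U>1/2$ contributes $O(d^{3/4})$. Its complement contributes at most a constant times

$$E|Z||U-a|\le d^{1/2}\big\{EZ^2(\sqrt U+\sqrt a)^2\big\}^{1/2}\lesssim d^{1/2}(1-b)^{1/4}.$$

As $d\le1-b$, this proves (5). Finally, (6) follows from $G(\mathcal Su-a)\lesssim\min(\mu,D)$ and Cauchy–Schwarz. □

Inequality (8) does not require $b>3/4$, and we use it again later. Lemma 2 and (6) also give

$$|(P_n-G)d_k|+|\nu(d_k-Gd_k)|\lesssim D^{3/4}\kappa^{1/4}+(D\kappa)^{1/2}.\tag{9}$$

**Lemma 5.** *Let $\bar e=\max_k|e_k|$. For each fixed $\zeta>0$, every admissible fit satisfies*

$$\bar e^2/\mu\le\zeta D+C_\zeta\kappa,\qquad QR\le1-cD+C\kappa.$$

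**Proof:** We have $|e_k|\le\mu|(G-P_n)\alpha_k|+(G+P_n)d_k$. By Lemma 2, the square of the first term divided by $\mu$ is at most

$$C\mu(\varepsilon^2V+\varepsilon^4V^2)\lesssim\sqrt{\kappa D}+\kappa D.$$

The second term is $O(D+\kappa)$ by (9). Combining these bounds with $e_k=o(\mu)$ gives $\bar e^2/\mu\lesssim\sqrt{\kappa D}+o(D+\kappa)$, which proves the first claim.

Define $\xi_k,\tilde\xi_k\in[0,1]$ by

$$Ga_k=(1-\xi_k)(\mu+e_k),\qquad Gb_k=(1-\tilde\xi_k)(1-\mu-e_k).$$

Put $M_1=\mu\prod_k(1+e_k/\mu)$ and $M_2=(1-\mu)\prod_k\{1-e_k/(1-\mu)\}$. The terms linear in $e_k$ cancel in their sum, so $M_1+M_2\le1+C\bar e^2/\mu$. For each $k$,

$$QR\le M_1(1-\xi_k)+M_2(1-\tilde\xi_k)\le1+C\bar e^2/\mu-\tfrac12Gd_k.$$

Average over $k$ and take $\zeta$ small. □

We next compare the penalty with the noise in two ways. The first is suited to large bandwidths. Write $\gamma_k=\alpha_k-G\alpha_k$ and $\tilde\gamma_k=\beta_k-G\beta_k$, and let $\gamma_I,\tilde\gamma_I$ be their products over $k\in I$. Set

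$$W=\sum_{|I|\ge4}\big(\mu|\nu\gamma_I|+|\nu\tilde\gamma_I|\big).$$

**Lemma 6.** *Uniformly over admissible fits in any range of bandwidths on which $\sqrt n\,h^2/\omega\to\infty$,*

$$P_n(R/R^*)-1\le-cD+C\big(W+\kappa+\omega\lambda/\sqrt n\big).\tag{10}$$

*For $r=3$ we have $W=0$. For $r\ge4$,*

$$W\lesssim\frac D{h^2}\Big\{\varepsilon(1+V)^{(r-4)/2}+\varepsilon^2(1+V)^{r-2}\Big\}.\tag{11}$$

**Proof:** We have $P_n(R/R^*)=QR+\nu R$, and Lemma 5 bounds $QR$. Expand $R$ in the functions $\gamma_k,\tilde\gamma_k$. The constant term contributes $O(|\nu1|)$ to $\nu R$.

The term of degree one in coordinate $k$ is

$$-(d_k-Gd_k)+\mu\Big(\prod_{l\ne k}G\alpha_l-1\Big)\gamma_k+(1-\mu)\Big(\prod_{l\ne k}G\beta_l-1\Big)\tilde\gamma_k.$$

By (9), the first part contributes at most $\zeta D+C_\zeta\kappa$. The other two coefficients are $O(D+\bar e)$, and $|\nu\gamma_k|+|\nu\tilde\gamma_k|\lesssim\varepsilon V$. By Lemma 5, their contribution is at most a constant times

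$$(\varepsilon/h)\big(D+\bar e\sqrt{D/\mu}\big)=o(D+\kappa).$$

For the remaining terms we use (6), the bound $\mu V^2\le D/h^2$, and the fact that each factor has $L_1$ norm at most $C\min(1,\operatorname{TV})$. The first bound of Lemma 2 shows that degrees two and three contribute at most

$$C\big(\omega n^{-1/2}h^{-2}+\varepsilon^2h^{-3}\big)D=o(D).$$

Higher degrees contribute $O(W)$, which proves (10). The second bound of Lemma 2 gives (11). □

The second comparison applies to every admissible bandwidth. Let $\alpha_k^*=p_k/q_k$, extended continuously by constants outside $[0,1]$. Put

$$L^2=2\max_k\|\alpha_k^*\|_\infty,\qquad\bar\alpha=\prod_l(1+\alpha_l),\qquad\bar\alpha_{-k}=\frac{\bar\alpha}{1+\alpha_k},\qquad\bar\beta=\prod_l\beta_l.$$

Define the *sensitivity* $s$ of a fit as the maximum over $k$ of

$$\{G(1-b_k)\}^{1/4},\qquad h\big\|\big((\sqrt{\alpha_k}-L)_+\big)'\big\|_{4/3},\qquad\big\{Q\big[\bar\alpha_{-k}\min(1,\mu\bar\alpha/\bar\beta)\big]\big\}^{1/2}.\tag{12}$$

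By (4) and (6), $s\lesssim1$ always. Roughly, $s$ is small when the first component is light and most of its mass is hidden under the second.

Let $\mathcal R(h,\delta,\sigma)$ be the set of all functions $R$ that arise, for some sample in $\mathcal E_n$, from admissible fits with bandwidth in $[h,2h]$, $D\le\delta^2$ and $s\le\sigma$. This class is not random.

**Lemma 7.** *(a) For $0<t\lesssim\delta\lesssim1$ and $\sigma\lesssim1$, the square roots of the functions in $\mathcal R(h,\delta,\sigma)$ have $L_2(Q)$ bracketing entropy at scale $t$ at most*

$$C\big\{\sigma\delta/(ht)+\log(2+n/t)\big\}.$$

*(b) Put $H^2=Q(\sqrt R-\sqrt{R^*})^2$. With probability tending to one, every admissible fit satisfies*

$$P_n\log(R/R^*)\le-c(D+H^2)+C\Big(\frac s{nh}+\varepsilon^2+\kappa\Big).\tag{13}$$

The proof is in the Appendix.

## 5 Inference for a rare component

### 5.1 Failure at every bandwidth

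A fit close to the truth must pay a penalty, and it has little sensitivity to noise.

**Lemma 8.** *Let $\eta>0$ be a sufficiently small constant. On $\mathcal E_n$, suppose that $\lambda\ge n^{-1/2}$, $h\ge n^{-2/3}$ and $\operatorname{err}(\boldsymbol\theta(\mathbf w))\le\eta$. Then the fit is admissible, and*

$$G|\alpha_k-\alpha_k^*|\lesssim\eta+D/\mu,\qquad D\gtrsim\lambda h^2,\qquad s\lesssim(\eta+D)^{1/4}.$$

**Proof:** The density $\hat g_k=\mu f_{1k}+(1-\mu)f_{2k}$ has mass at most $\eta$ outside $[0,1]$. By (F1), $h\lesssim\eta$, so the fit is admissible. Next,

$$P_n|\mathcal Su_k/\mu-\alpha_k^*|\le\int|f_{1k}-\hat g_k\alpha_k^*|+Ch\lesssim\eta.$$

By (F3), the same bound holds under $G$. Since $0\le\mathcal Su_k/\mu-\alpha_k\le d_k/\mu$, we obtain the first claim, and also $G(\alpha_k-\alpha_k^*)_+\lesssim\eta$.

The function $\alpha_k^*$ is not constant. Thus either $D/\mu\gtrsim1$ or $\operatorname{TV}(\alpha_k)\gtrsim1$. By (6), both cases give $D\gtrsim\lambda h^2$.

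Where $\alpha_k>L^2$, we have $\alpha_k\le2(\alpha_k-\alpha_k^*)_+$. Hence

$$G\big[(1+\alpha_k)1\{\alpha_k>L^2\}\big]\lesssim\eta.$$

Hölder's inequality and (6) now bound the second quantity in (12) by $C\eta^{1/4}$. The first is controlled by $G(1-b_k)\lesssim\mu+D$. The integrand in the third is $O(\mu)$ where all $\alpha_l\le L^2$ and all $b_l\ge1/2$. The integral of $\bar\alpha_{-k}$ over the remaining set is $O(\eta+\mu+D)$. Since $\mu\to0$, the last claim follows. □

**Theorem 1.** *In model (1), let $r\ge4$. There is a constant $\eta>0$ such that, if $n^{-1/2}\le\lambda\le\eta\tau_n$, then*

$$P\big\{\operatorname{err}(\hat{\boldsymbol\theta})>\eta\ \text{ for every }h>0\text{ and every global minimizer }\hat{\boldsymbol\theta}\text{ of (2)}\big\}\to1.$$

**Proof:** Take $\omega=(\log n)^{1/4}$, and work on the intersection of $\mathcal E_n$ with the events of Lemmas 3 and 7. Suppose a minimizer at some bandwidth has error at most $\eta$. By Lemma 1 it has the form $\boldsymbol\theta(\mathbf w)$.

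If $h<n^{-2/3}$, Lemmas 1 and 3 give

$$n^{-1/3}\lesssim\Delta_h\lesssim\lambda\log n\lesssim n^{-2/5}\log n,$$

which is impossible. Thus Lemma 8 applies. Since $P_n\log R^*\lesssim\lambda^2+\varepsilon^2$, inequality (13) gives

$$0\le\Delta_h\le-cD+C\Big(\lambda^2+\frac s{nh}+\varepsilon^2+\kappa\Big).\tag{14}$$

In particular, $D\lesssim\lambda^2+1/(nh)+\varepsilon^2\to0$. We distinguish four cases.

*Case 1: $n^{-2/3}\le h\le n^{-1/r}$.* We have $\lambda\le\eta n^{-2/5}$. Considering $h\le n^{-1/5}$ and $h>n^{-1/5}$ separately shows that

$$\lambda^2\le\eta\{1/(nh)+\lambda h^2\}.$$

Also $\varepsilon^2+\kappa=o(1/(nh))$. For small $\eta$, Lemma 8 and (14) therefore give $\Delta_h\le C\eta^{1/4}/(nh)$. This contradicts Lemma 3.

*Case 2: $r=4$ and $n^{-1/4}\le h\le h_*$.* For $r=4$ and any $h\ge n^{-1/4}$, we have $D\lesssim n^{-3/4}$. Hence

$$V\lesssim n^{1/8},\qquad hV\le\sqrt{D/\mu}\lesssim n^{-1/8},\qquad\sqrt D/h\lesssim n^{-1/8}.\tag{15}$$

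By (6), $\|\alpha_k\|_\infty\lesssim n^{1/8}$ and $b_k\to1$ uniformly on $[0,1]$. The three quantities in (12) are then at most constant multiples of $\lambda^{1/4}$, $n^{-1/8}$ and $(\lambda n^{3/8})^{1/2}$. Thus $s\lesssim n^{-1/20}$, and (14) gives $\Delta_h\lesssim n^{-1/20}/(nh)$. Again this contradicts Lemma 3.

In the two remaining cases $h\ge h_*$. Then $\lambda\lesssim\eta h^2$ and $\kappa+\omega\lambda/\sqrt n=o(\lambda h^2)$. Lemma 6 and $\log x\le x-1$ give

$$0\le\Delta_h\le-cD+CW+C\eta\lambda h^2.$$

Since $D\gtrsim\lambda h^2$, we reach a contradiction for small $\eta$ once we show that $W\lesssim\sqrt\eta\,D$.

*Case 3: $r\ge5$ and $h\ge n^{-1/r}$.* Now $D\lesssim n^{-4/5}$, so $hV\lesssim n^{-3/20}$. Thus $1+V\lesssim n^{1/r-c}$ for some $c>0$. Substituting this and $h^{-2}\le n^{2/r}$ into (11) gives $W=o(D)$.

*Case 4: $r=4$ and $h\ge h_*$.* Here $\varepsilon\lesssim h^2$, the bounds (15) hold, and $W$ involves only $I=\{1,2,3,4\}$. Lemma 2 gives

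$$|\nu\tilde\gamma_I|\lesssim\varepsilon(\sqrt D/h)^4=o(D).$$

If $V\le1/\eta$, its first bound gives

$$\mu|\nu\gamma_I|\lesssim\mu\big(\omega n^{-1/2}V^{8/3}+\varepsilon^2V^4\big)=o(D).$$

If $V>1/\eta$, split $\gamma_1$ into $\alpha_1^*-G\alpha_1^*$ and a remainder. Both have $G$-mean zero. The first has bounded variation. By Lemma 8 and (15), the remainder has $L_1$ norm $O(\eta)$ and variation $O(V)$. The second bound of Lemma 2 yields

$$\mu|\nu\gamma_I|\lesssim\mu\big(\varepsilon V^{3/2}+\varepsilon\sqrt\eta\,V^2+\varepsilon^2V^4\big)\lesssim(\sqrt\eta+o(1))D.$$

This completes the proof. □

### 5.2 Recovery above the threshold

**Theorem 2.** *In model (1), let $h=h_n$ satisfy $h^2=o(\lambda)$. Suppose that one of the following holds:*

- *$r=3$ and $nh^4\to\infty$;*
- *$r=4$ and $nh^4\ge C_0\log n$, for a sufficiently large constant $C_0$;*
- *$r\ge5$ and $h\ge n^{-1/5}$.*

*Then the largest error among the global minimizers of (2) tends to zero in probability. Such a bandwidth exists whenever $\lambda/\tau_n\to\infty$.*

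**Proof:** Choose $\omega\to\infty$ with $\omega=o(\sqrt n\,h^2)$. Note that $\sqrt n\,\lambda\to\infty$.

*Step 1: a comparison fit.* Let $u_k^*=\lambda p_k/g_k$, extended continuously by constants, and put $m_k=P_n\mathcal Su_k^*$. Consider the fit with weight $\lambda$ and densities $\hat g_ku_k^*/m_k$ and $\hat g_k(1-u_k^*)/(1-m_k)$. Its gain is $P_n\log R^\circ$, where

$$R^\circ=\lambda\prod_k\frac{\mathcal Nu_k^*}{m_k}+(1-\lambda)\prod_k\frac{\mathcal N(1-u_k^*)}{1-m_k}.$$

Replace each $m_k$ by its expectation $G\mathcal Su_k^*$ to obtain a nonrandom function $\bar R$. Then $\|R^\circ-\bar R\|_\infty=O_P(\lambda/\sqrt n)$.

The functions $\log u_k^*$ and $\log(1-u_k^*)$ have Lipschitz constants $O(1)$ and $O(\lambda)$. Consequently $\|\bar R-R^*\|_\infty\lesssim\lambda h$, and

$$\mathcal Nu_k^*\ge(1-Ch^2)\mathcal Su_k^*,\qquad\mathcal N(1-u_k^*)\ge(1-C\lambda^2h^2)\mathcal S(1-u_k^*).$$

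Hence $G\log(\bar R/R^*)\ge Q\bar R-1-C\lambda^2h^2\ge-C\lambda h^2$. Chebyshev's inequality now gives

$$\Delta_h\ge P_n\log R^*-o_P(\lambda^2).$$

The functions $\operatorname{sign}(p_k-q_k)$ in two different coordinates have covariance of order $\lambda$ under $G$. By Pinsker's inequality, $G\log R^*\gtrsim\lambda^2$. Thus $\Delta_h\gtrsim\lambda^2$ with probability tending to one. By Lemma 1 every minimizer is then admissible, and it satisfies

$$P_n\log(R/R^*)\ge-o_P(\lambda^2).\tag{16}$$

*Step 2: the mixture density.* We claim that

$$D=o_P(\lambda^2),\qquad Q|R-R^*|=o_P(\lambda).\tag{17}$$

For $r\ge5$ this follows from (13) and (16), because $1/(nh)+\varepsilon^2+\kappa=o(\lambda^2)$.

For $r=3$ we have $W=0$. For $r=4$, (11) gives $W\lesssim C_0^{-1/2}D$. Combine (10) and (16) with the inequality $\log x\le x-1-(1-x)_+^2/2$ to obtain

$$D+P_n(1-R/R^*)_+^2=o_P(\lambda^2).$$

Fix $\zeta\in(0,1)$. By Lemma 7(a), there is a nonrandom family of $\exp\{o(n\lambda)\}$ functions with the following property: every admissible $R$ with $D\le\lambda^2$ lies below a member $R^+$ satisfying $Q(R^+-R)\lesssim\zeta\lambda$.

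For $F=(1-R^+/R^*)_+\in[0,1]$, Chernoff's bound gives

$$P\{GF>2P_nF+\zeta\lambda\}\le e^{-n\zeta\lambda/8}.$$

A union bound therefore yields

$$Q(R^*-R)_+\le2P_n(1-R/R^*)_++C\zeta\lambda.$$

As $\zeta$ is arbitrary and $QR\le1+C\kappa$, this proves (17).

*Step 3: the parameters.* We invert second and third moments, much as Abraham et al. (2023) do. The probability measure $R\,dQ/QR$ is a mixture of two product distributions. Its first weight is

$$\tilde\mu=\mu\prod_kG\alpha_k\big/QR\le(1+o_P(1))\mu,$$

and its component marginals are $\tilde p_k=\alpha_kg_k/G\alpha_k$ and $\tilde q_k=\beta_kg_k/G\beta_k$.

For functions $|\phi_k|\le1$, put $t_k=\int\phi_k(\tilde p_k-\tilde q_k)$. In distinct coordinates, their covariances and third mixed central moments are

$$\tilde\mu(1-\tilde\mu)t_jt_k\qquad\text{and}\qquad\tilde\mu(1-\tilde\mu)(1-2\tilde\mu)t_jt_kt_l.$$

By (17), these differ from their values under $G$ by $o_P(\lambda)$, uniformly in the $\phi_k$.

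Take $\phi_k=\operatorname{sign}(p_k-q_k)$, and divide the squared third moment by the product of the three covariances. This gives

$$\frac{(1-2\tilde\mu)^2}{\tilde\mu(1-\tilde\mu)}=\frac{1+o_P(1)}\lambda,$$

so $\tilde\mu/\lambda\to1$. Next let one $\phi_k$ be arbitrary, and divide the third moment by the covariance of the other two functions. This shows that $\tilde p_k-\tilde q_k\to p_k-q_k$ in $L_1$. Comparing marginals gives $\tilde q_k\to q_k$, and hence $\tilde p_k\to p_k$.

We now know that $\mu\gtrsim\lambda$, so $|G\alpha_k-1|\le(D+\bar e)/\mu\to0$. It follows that $\mu/\lambda\to1$ and $G|\alpha_k-\alpha_k^*|\to0$ in probability.

*Step 4: the fitted densities.* By Lemma 2,

$$P_n|\alpha_k-\alpha_k^*|\le G|\alpha_k-\alpha_k^*|+C\varepsilon/h\to0.$$

By (8) and Cauchy–Schwarz, $E|u_k(x+hZ)-a_k(x)|\le2\{d_k(x)\mathcal Su_k(x)\}^{1/2}$. Therefore

$$\int|f_{1k}-\hat g_k\alpha_k^*|=P_n\mathcal S|u_k/\mu-\alpha_k^*|\le2(P_nd_k/\mu)^{1/2}+P_n|\alpha_k-\alpha_k^*|+Ch.$$

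The right side tends to zero by (9) and (17). Since $\hat g_k\to q_k$ in $L_1$, we conclude that $f_{1k}\to p_k$ and $f_{2k}=(\hat g_k-\mu f_{1k})/(1-\mu)\to q_k$. □

### 5.3 The information limit

**Corollary 1.** *In model (1), for every $r\ge3$, the following hold.*

*(a) If $\sqrt n\,\lambda\to\infty$, then minimizing (2) on three coordinates at a time, with a suitable bandwidth, gives an estimator whose error tends to zero in probability.*

*(b) If $\lambda=O(n^{-1/2})$, no estimator of the weight has relative error tending to zero in probability both at weight $\lambda$ and at weight $2\lambda$.*

**Proof:** For (a), apply Theorem 2 to the triples $\{1,2,k\}$, $k=3,\dots,r$. The convention $\mu\le1/2$ aligns the labels. For (b), the chi-squared divergence between the two mixtures is $O(\lambda^2)=O(1/n)$, so the two laws of the sample are contiguous. □

## 6 Discussion

Consider a component of weight $n^{-0.45}$ observed in five coordinates, all of them informative. With a suitable bandwidth, maximum smoothed likelihood recovers it from any three or any four of the coordinates. Given all five, its global optimum fails at every bandwidth. Each fitted density is univariate, but their product can still select individual cells of volume $h^r$, and this is how the dimension enters.

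The lower bound concerns the objective (2), so it cannot be overcome by better optimization. It makes no claim about other local minimizers, at which the algorithm may stop. The distinction remains relevant when the weights are held fixed, despite the convexity argument in the appendix of Levine et al. (2010). Product densities do not form a convex set, and $f_{1k}=f_{2k}=\hat g_k$ is a fixed point for every $\mu$.

Our results are for two components, a Gaussian kernel, one bandwidth and unrestricted fitted densities. They do not cover component-specific bandwidths, block constraints, or the restricted parameter space of Du Roy de Chaumaray et al. (2025), which excludes the fit of Lemma 3. That fit has very small weight, so a lower bound on the fitted weights is a natural remedy, and imposing it in the M-step preserves descent. We leave open whether this change attains the threshold $n^{-1/2}$ while using all coordinates at once.

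## Appendix 1: Some uniform bounds

**Proof of Lemma 2:** We treat $\nu$; the argument for $P_n-G$ is the same. Apply Bernstein's inequality to the polynomially many boxes whose corners lie on the grid of mesh $1/n$. Sandwiching an arbitrary box between two such boxes gives, with probability tending to one,

$$|\nu(B)|\lesssim\varepsilon|B|^{1/2}+\varepsilon^2\qquad\text{for all boxes }B\subset[0,1]^r.\tag{18}$$

The functions $1_B/R^*$ are bounded and have bracketing entropy $O(\log(e/t))$ at scale $t$. For such a class, Lemma 3.4.2 of van der Vaart and Wellner (1996) gives

$$E\sup_{|B|\le\sigma^2}|\nu(B)|\lesssim\sigma\sqrt{\log(e/\sigma)/n}+\log(e/\sigma)/n.$$

Multiply by $\sigma^{-2/3}$ and sum over dyadic $\sigma\in[(\log n)^{-3/2},1]$. The sum is $O(n^{-1/2})$. Markov's inequality then gives, with probability tending to one,

$$|\nu(B)|\lesssim\omega n^{-1/2}|B|^{1/3}+\varepsilon^2\tag{19}$$

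whenever $|B|\ge(\log n)^{-3}$. For smaller boxes, (19) follows from (18).

Now write

$$\gamma_k=\int_0^\infty\big(1\{\gamma_k>t\}-1\{\gamma_k<-t\}\big)\,dt,$$

and split each level set into its component intervals. Because $\gamma_k$ has a zero, each interval has an endpoint at which $|\gamma_k|=t$. The coarea formula shows that the number of intervals, integrated over $t$, is at most $2T_k$. Their total length, integrated over $t$, equals $\|\gamma_k\|_1$. By Hölder's inequality, the integrated sum of their lengths to the power $\rho\in[0,1]$ is at most $\|\gamma_k\|_1^\rho(2T_k)^{1-\rho}$.

Multiply these representations over $k\in I$, and apply (18) or (19) to each resulting box. □

The proof of Lemma 7 uses two published results.

- By Birman and Solomjak (1967), the functions on $[0,1]$ with $\|\phi'\|_{4/3}\le M$ and $\|\phi\|_\infty\le n$ have sup-norm entropy at scale $t$ at most $C\{M/t+\log(2+n/t)\}$.

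- By Theorem 1 of Wong and Shen (1995), there are universal constants $c_1,\dots,c_4>0$ with the following property. Suppose a class of probability densities has Hellinger bracketing entropy $\mathcal H$ satisfying $\int_0^{\sqrt2\delta}\mathcal H^{1/2}(t/c_3)\,dt\le c_4\sqrt n\,\delta^2$. Then, outside an event of outer probability at most $4e^{-c_2n\delta^2}$, every member $f$ at Hellinger distance at least $\delta$ from the true density $f_0$ satisfies $P_n\log(f/f_0)\le-c_1\delta^2$.

**Proof of Lemma 7:** (a) Split the class into $O(\log n)$ parts, on each of which $\mu\in[\mu_0,2\mu_0]$. Cover $\sqrt\mu$ to accuracy $t$.

By (5) and Hölder's inequality, $\|(\sqrt{\beta_k})'\|_{4/3}\lesssim\sigma\delta/h$. Hence the functions $\sqrt{\beta_k}$ can be covered to uniform accuracy $t$ within the stated entropy.

We cover $\sqrt{\alpha_k}$ to uniform accuracy $\rho=\min\{t/(\sigma\sqrt{\mu_0}),2L\}$. If the first term is the minimum, then (6) bounds the entropy, apart from the logarithm, by $C\sigma\delta/(ht)$. Otherwise it suffices to cover $(\sqrt{\alpha_k}-L)_+$ to accuracy $L$. By (12), this costs $C\sigma/h\lesssim\sigma\delta/(ht)$, again apart from the logarithm.

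These covers partition the class into cells. Fix a member $R_0$ of a cell, and pass to any other member $R$ by changing first the $\alpha_k$, then the $\beta_k$, and then $\mu$. The derivative of $x\mapsto\sqrt{x^2+y}$ is at most $\min(1,x/\sqrt y)$. Since $\rho\lesssim1$ and $\beta_k\le2$,

$$|\sqrt R-\sqrt{R_0}|\lesssim\rho\sqrt\mu\sum_k\big\{\bar\alpha_{-k}\min(1,\mu\bar\alpha/\bar\beta)\big\}^{1/2}+t\sqrt{\bar\alpha},$$

where the right side is evaluated at $R_0$. Its $L_2(Q)$ norm is $O(\rho\sqrt\mu\,\sigma+t)=O(t)$. Each cell therefore lies in one bracket of width $O(t)$, which proves (a).

(b) Fix dyadic values of $h$ and of $\sigma\in[1/n,C]$, and put

$$\delta_0^2=C_1\{\sigma/(nh)+\varepsilon^2+\kappa\},$$

where $C_1$ is large. By Lemma 5, the function $f=R/(1+C\kappa)$ has $Q$-integral at most $1-cD$. Make it a probability density by placing the missing mass at one extra point, where the true distribution has no mass. This adds only a logarithmic term to the entropy.

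Let $\delta=2^j\delta_0$ with $j\ge1$. Consider the fits in $\mathcal R(h,\delta,\sigma)$ with $\delta^2/4<D+H^2\le\delta^2$. For these, the squared Hellinger distance from $f$ to the truth is at least

$$H^2/2+cD-C\kappa^2\gtrsim\delta^2.$$

By (a), the entropy integral is at most

$$C\delta\big(\sqrt{\sigma/h}+\sqrt{\log n}\big)\le CC_1^{-1/2}\sqrt n\,\delta^2.$$

For large $C_1$, the Wong–Shen inequality therefore gives

$$P_n\log(R/R^*)\le C\kappa-c\delta^2\le-c\delta^2/2.$$

For fits with $D+H^2\le\delta_0^2$, multiply $f$ by $1-\delta_0^2$ before adding the extra point. The Hellinger distance is then at least $\delta_0$, and the same inequality gives $P_n\log(R/R^*)\lesssim\delta_0^2$.

Since $D+H^2\lesssim1$, there are $O(\log^3n)$ choices of $(h,\sigma,\delta)$. Each has exceptional probability at most $4\exp(-cC_1\log n)$. A union bound, followed by taking the smallest allowed $\sigma\ge s$, proves (13). □
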